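# Conversational Dueling Bandits with Fluctuating Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational dueling bandits learn a preference vector from comparisons between items and comparisons between key-terms, which are weighted averages of items. Existing analyses keep that vector fixed. If it fluctuates around its mean from round to round, the logistic link biases the item comparisons, and an agent without conversations suffers linear regret. We show that key-terms remove this obstruction, and we determine the cost. With dimension $d$, utility range $S$, and one key-term question in a fraction $b$ of the rounds, the minimax regret is $\Theta\big(Sd\sqrt{T/b}\,\log(bT)\big)$ once $bT\ge\max\{3,d^3\}$. The logarithm stands outside the square root and cannot be avoided. Longer conversations reduce it exponentially fast, and the threshold length for $O(\sqrt T)$ regret is $2\log_2\log T$ questions. With item comparisons alone, the required length is known to be logarithmic in the inverse accuracy. Finally, for two items and $K$ key-terms, the optimal regret has order $T^{1/2+1/(2K(K-1)+2)}$.

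## 1 Introduction

A conversational recommender supplements feedback on items with occasional questions about key-terms, such as genres or product categories [18]. Yang et al. [17] made both kinds of feedback relative. In their model the user compares two items or two key-terms, and the answer follows a generalized linear model in the difference of utilities. The utility of a key-term is an average of item utilities. Regret is measured in utility under a preference vector $\theta_*$.

In practice the vector behind an answer varies, because moods change and accounts are shared. Suppose that round $t$ is answered according to a random vector $\theta_t$ with mean $\theta_*$. With linear feedback, the fluctuation is just more noise. With a logistic link, it changes which item wins. For example, let the utility of item 1 minus that of item 2 be $2$ with probability $0.35$ and $-1$ otherwise. Item 1 is better on average, yet it wins only about $48.3\%$ of the duels. In general, one item comparison per draw of $\theta_t$ cannot identify the better item [7].

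The model of [17] has a feature that matters here: a key-term averages utilities *before* the link is applied. A comparison of key-terms is therefore different from a comparison of randomly chosen items. We ask:

> *Can key-term comparisons recover the mean preference that item duels hide? If so, at what regret, with how long a conversation, and with how many key-terms?*

We answer the three parts as follows.

- **Regret.** One question per conversation suffices. Our algorithm, MixDuel, has regret $O(Sd\sqrt{T/b}\,\log(bT))$. No algorithm and no choice of key-terms improves this by more than a universal constant.
- **Conversation length.** With $r$ questions per conversation, the term carrying the logarithm is multiplied by $2^{-r/2}$, up to a factor of order $r$. The threshold for $O(\sqrt T)$ regret is $r=2\log_2\log T$, and the constant $2$ is sharp.
- **Number of key-terms.** For two items and one question per round, $K$ optimally placed key-terms give regret of order $T^{1/2+1/(2K(K-1)+2)}$. Every finite key-term set chosen independently of $T$ gives linear regret.

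The results are theoretical. All proofs are in the appendices.

## 2 Related Work

**Conversational Bandits.** Key-term queries were introduced in [18], key-term comparisons in [16], and the generalized linear dueling model in [17]. Later work refines key-term selection [9] and combines comparisons with generalized linear rewards [19]. These papers assume a fixed preference vector, for which $\tilde O(\sqrt T)$ regret is possible even without conversations. In our setting, conversations decide whether sublinear regret is possible.

**Heterogeneous Preferences.** Gölz, Haghtalab and Yang [7] prove the impossibility result mentioned above by balancing a minority with strong preferences against a majority with weak ones. We reuse that construction as a base case. The closest work is by Aiyer and Shao [1]. They show that order $\log(1/\varepsilon)$ repeated item comparisons per user are necessary and sufficient to rank by mean utility at gap $\varepsilon$, with $O(1)$ comparisons sufficing in expectation. Key-term comparisons fall outside their lower bound. Our Lemmas 2 and 3 estimate a mean utility gap to accuracy $\varepsilon$ from $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ users with one question each, or from $O(\varepsilon^{-2})$ users with at most $O(\log\log(1/\varepsilon))$ questions each.

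In econometrics, Fox et al. [6] identify the random coefficients logit model from derivatives of choice probabilities at zero covariates. Our one-question estimator is a quantitative form of that idea. Escanciano [4] proves that the distribution function and quantiles in this model are irregularly identified.

**Bias Correction and Analytic Lower Bounds.** Lu et al. [10] control link bias in online convex optimization by comparing nearby points, and obtain $\tilde O(T^{2/3})$ regret for smooth losses. Our upper bound uses two classical tools: high-order finite differences [5] and the harmonic-sum estimator from inverse binomial sampling [3]. To our knowledge, combining them through a test for unanimous answers is new. Complex analysis was used for estimation in mixture models in [12, 13]. The Blaschke-product formula in our lower bound comes from optimal recovery [11].

## 3 Problem Formulation

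There is a finite arm set $\mathcal A$ with features $x_a\in\mathbb R^d$. We assume that $\mathcal D=\{x_a-x_{a'}:a,a'\in\mathcal A\}$ spans $\mathbb R^d$. As in [17], a key-term $k$ has nonnegative weights $w_{a,k}$ and feature
$$\tilde x_k=\frac{\sum_a w_{a,k}x_a}{\sum_a w_{a,k}}.$$
The agent chooses a finite key-term set before play, knowing the horizon $T$. The normalization $\sum_k w_{a,k}=1$ of [17] is no restriction: scale all weights down and assign the remainder to one key-term that is never queried.

**Fluctuating Dueling Feedback.** The vectors $\theta_1,\theta_2,\dots$ are unobserved and i.i.d. from an unknown law $P$ with mean $\theta_*$. The only assumption on $P$ is that, for a known $S\ge1$,
$$|z^\top\theta_t|\le S\qquad\text{for all }z\in\mathcal D .$$
A comparison in round $t$ between two arms or two key-terms with feature difference $z$ returns $y\in\{\pm1\}$, where
$$\Pr(y=1\mid\theta_t)=\mu(z^\top\theta_t),\qquad \mu(x)=\frac1{1+e^{-x}}.$$
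Thus $\mathbb E[y\mid\theta_t]=\tanh(z^\top\theta_t/2)$. Given $\theta_t$, each answer uses independent noise. When $P$ is a point mass, this is the logistic model of [17].

**Conversation Frequency and Length.** For $b\in(0,1]$, exactly $b(t)=\lceil bt\rceil$ of the first $t$ rounds begin with a conversation. Write $B=b(T)$. A conversation has at most $r$ key-term comparisons, which may be chosen adaptively. In every round the agent then selects $(a_t,a_t')\in\mathcal A_t\times\mathcal A_t$ and observes their duel. The pool $\mathcal A_t\subseteq\mathcal A$ may depend arbitrarily on the past.

**Cumulative Regret.** The goal is to serve the mean preference, so we keep the regret of [17]:
$$R(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}x_a^\top\theta_*-\tfrac12(x_{a_t}+x_{a_t'})^\top\theta_*\Big).$$
The minimax regret is
$$R_r^*(T)=\sup_{\mathcal A}\ \inf_{\text{key-terms, policy}}\ \sup_{P,\ \text{pools}}\mathbb E R(T).$$

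## 4 The MixDuel Algorithm and Regret Analysis

Throughout this section, $B\ge\max\{3,d^3\}$. We describe the algorithm in §4.1, bound its regret in §4.2, and give the lower bound in §4.3.

### 4.1 MixDuel Algorithm

The key-term module runs a *probe* on a pair of arms. The probe returns a nearly unbiased estimate $X$ of their current utility gap. The arm module averages the resulting estimates of $\theta_*$ and acts greedily.

> **Algorithm 1: MixDuel**
>
> **Input:** $\mathcal A,S,T,b,r$ and $\gamma\in(0,1]$.
>
> **Initialization:** Set $N=\lceil\log_2B\rceil$. Compute $\pi$ and $\Sigma$ as in §4.1.1.
>
> For $t=1,\dots,T$:
> 1. If the round has a conversation, draw $z=x_a-x_{a'}$ from $\pi$. Run the probe of §4.1.3 on $(a,a')$ and store $g=\Sigma^{-1}zX$.
> 2. Let $\hat\theta_t$ be the average of the stored vectors.
> 3. Play $a_t=a_t'\in\arg\max_{a\in\mathcal A_t}x_a^\top\hat\theta_t$.

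#### 4.1.1 Parameter Estimation

By the Kiefer–Wolfowitz theorem [8], there is a distribution $\pi$ on at most $d(d+1)/2$ points of $\mathcal D$ such that $\Sigma=\mathbb E_\pi[zz^\top]$ is invertible and
$$z^\top\Sigma^{-1}z\le d\qquad\text{for all }z\in\mathcal D.\tag{1}$$
We use this design in place of the barycentric spanner [2] used in [17]. The differences of the $d$ elements of a spanner span at most $d-1$ dimensions, so their second-moment matrix is singular.

#### 4.1.2 Arm Selection Module

The regret of the greedy rule depends only on the first two moments of the probe.

**Lemma 1.** *Suppose that, for every value $\Delta\in[-S,S]$ of the current gap $z^\top\theta_t$, the probe satisfies $|\mathbb EX-\Delta|\le\delta$ and $\mathbb EX^2\le\sigma^2$. Then*
$$\mathbb ER(T)\le 3d\sigma T/\sqrt B+\sqrt d\,\delta T.$$

#### 4.1.3 Key-term Selection Module

Let $\bar x$ be the average of all arms. For $c\in[0,1]$, *asking at level $c$* means comparing the key-terms
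$$(1-c)\bar x+cx_a\qquad\text{and}\qquad(1-c)\bar x+cx_{a'}.$$
The answer has mean $\tanh(c\Delta/2)$, where $\Delta=(x_a-x_{a'})^\top\theta_t$. Expectations in this subsection are conditional on $\Delta$.

**One question.** The derivative of $c\mapsto2\tanh(c\Delta/2)$ at zero is $\Delta$. We estimate it by a randomized finite difference. For $j=1,\dots,N$, put $c_j=(2j-1)/(2NS)$ and
$$\omega_j=\frac1{c_j}\prod_{i\ne j}\frac{c_i^2}{c_i^2-c_j^2},\qquad \Lambda=\sum_j|\omega_j|.\tag{2}$$
Draw $j$ with probability $|\omega_j|/\Lambda$, ask at level $c_j$, and set $Z=2\Lambda\,\mathrm{sign}(\omega_j)\,y$.

**Lemma 2.** *We have $|Z|\le7NS$ and $|\mathbb EZ-\Delta|\le S2^{-N}$.*

For $r\le2$, the probe returns $X=Z$.

**Several questions.** The variance of $Z$ is large, so longer conversations use $Z$ only rarely. For $r\ge3$, put $n=r-1$ and $\rho=\gamma/S$. Let $u(x)=\mu(x)^n+\mu(-x)^n$, the probability that $n$ answers at utility difference $x$ are unanimous. The probe rests on the identity
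$$x=\sum_{j=1}^{n-1}\frac{\mu(x)^j-\mu(-x)^j}{j}+x\int_0^1u(sx)\,ds.\tag{3}$$
The sum has an unbiased estimator with bounded variance. The last term still contains $x$, but multiplied by an exponentially small probability. The probe flips a fair coin to choose which part to estimate.

- *Heads.* Ask at level $\rho$ until the answer changes or $n-1$ answers are collected. If the initial run of equal answers has length $\ell$, return $X=(2y_1/\rho)\sum_{j=1}^{\ell}1/j$.
- *Tails.* Draw a node $s$ of the $N$-point Gauss–Legendre rule on $[0,1]$, with probability equal to its weight. Ask at level $s\rho$ until the answer changes or $n$ answers are collected. If $n$ answers agree, ask one more question to generate $Z$ and return $X=2Z$. Otherwise return $X=0$.

**Lemma 3.** *For every $r\ge1$, the probe asks at most $r$ questions, and at most five in expectation. It satisfies*
$$|\mathbb EX-\Delta|\le3S2^{-N},\qquad \sqrt{\mathbb EX^2}\le S\big(8/\gamma+20N\,2^{-r/2}e^{\gamma r/4}\big).$$

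**Remark.** The probe uses at most $2N+1$ levels, so MixDuel needs $O(d^2\log B)$ key-terms.

### 4.2 Regret Upper Bound

**Theorem 1.** *For every arm set, law $P$, sequence of pools, $r\ge1$ and $\gamma\in(0,1]$, MixDuel satisfies*
$$\mathbb ER(T)\le\frac{SdT}{\sqrt B}\Big(\frac{27}\gamma+60\lceil\log_2B\rceil\,2^{-r/2}e^{\gamma r/4}\Big).$$

The bound is linear in $S$. It does not involve the inverse minimal slope of the link, which is exponential in $S$.

### 4.3 Regret Lower Bound

The logarithm in Theorem 1 comes from the finite difference, and the factor $2^{-r/2}$ comes from the unanimity test. Both are intrinsic to the problem.

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. Let the arm features be $\{0,1\}^d$, with all arms available in every round. For every $r\ge1$, key-term set and policy, some law $P$ gives*
$$\mathbb ER(T)\ge c_0\,\frac{ST}{\sqrt B}\Big(\sqrt d+\frac{d\log B}{r\,2^{r/2}}\Big).$$

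The proof builds a perturbation of the gap distribution, supported in $[-S,S]$, that imitates a tiny group of users with gaps of order $S(\log B)/r$. Such a group moves the mean in proportion to its gap. Its effect on the answers is limited by its size, because the link saturates.

**Corollary 1.**

1. *Up to universal constants, $R_1^*(T)\asymp Sd\sqrt{T/b}\,\log(bT)$.*
2. *Fix $d,S,b$ and let $T\to\infty$. If $r=(\alpha+o(1))\log_2\log T$ with $0\le\alpha\le2$, then*
$$R_r^*(T)=\sqrt T\,(\log T)^{1-\alpha/2+o(1)}.$$
*If $r\ge(2+\varepsilon)\log_2\log T$ for a fixed $\varepsilon>0$, then $R_r^*(T)=\Theta(\sqrt T)$.*

The dependence on $d$ refers to our normalization by the utility range. For $d=1$ and $S=2$, the hard instance is equivalent to arms $\pm1$ with $|\theta_t|\le1$. The dependence on $T$, $b$ and $r$ therefore also holds under the Euclidean normalization of [17].

## 5 Extension to Few Key-Terms

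A platform may support only a few key-terms. We determine their value for two arms, with features $0$ and $1$ in $\mathbb R$, and one question in every round ($b=r=1$).

**Theorem 3.** *Fix $S\ge1$ and $K\ge2$, and let $M=K(K-1)/2$. If the agent may query $K$ key-terms, chosen with knowledge of $T$, the minimax regret is*
$$\Theta\big(T^{\frac12+\frac1{4M+2}}\big),$$
*with constants depending only on $K$ and $S$. For any finite key-term set that does not depend on $T$, the minimax regret is $\Theta(T)$.*

Two, three and four key-terms give $T^{2/3}$, $T^{4/7}$ and $T^{7/13}$ respectively. The excess over $1/2$ in the exponent decays quadratically in $K$ because the feedback is relative: each *pair* of key-terms supplies its own level.

## 6 Conclusion

When preferences fluctuate, key-term comparisons recover a mean that item duels cannot identify. One question per conversation costs a factor of exactly order $\log T$ over the $\sqrt T$ rate, and the threshold length for removing that factor is $2\log_2\log T$. Two questions remain open. For long conversations, our bounds place the dependence on dimension only between $\sqrt d$ and $d$. The sharp rates also use the analytic structure of the logistic link, and other links may behave differently.

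## A Proofs for the MixDuel Algorithm

**Proof of Lemma 1.** Write $\|v\|_\Sigma^2=v^\top\Sigma v$. The stored vectors are i.i.d. Put $\beta(z)=\mathbb E[X-z^\top\theta_t\mid z]$, so that $|\beta(z)|\le\delta$. Since $z$ is independent of $\theta_t$,
$$\mathbb Eg=\theta_*+\Sigma^{-1}\mathbb E[z\beta(z)].$$
By Cauchy–Schwarz,
$$\|\mathbb Eg-\theta_*\|_\Sigma=\sup_{\|v\|_\Sigma\le1}\mathbb E[v^\top z\,\beta(z)]\le\delta.$$
By (1), $\mathbb E\|g\|_\Sigma^2=\mathbb E[z^\top\Sigma^{-1}z\,X^2]\le d\sigma^2$. Hence
$$\mathbb E\|\hat\theta_t-\theta_*\|_\Sigma\le\sigma\sqrt{d/b(t)}+\delta.$$

Let $a_t^*$ be an optimal arm in $\mathcal A_t$. Since $a_t$ is greedy, the regret of round $t$ is at most
$$(x_{a_t^*}-x_{a_t})^\top(\theta_*-\hat\theta_t)\le\sqrt d\,\|\hat\theta_t-\theta_*\|_\Sigma,$$
again by (1). Finally, $b(t)\ge tB/(2T)$, so $\sum_{t\le T}b(t)^{-1/2}\le3T/\sqrt B$. ∎

**Proof of Lemma 2.** First let $c_1,\dots,c_N$ be any distinct levels in $(0,1]$, with weights (2). If $p$ is an odd polynomial of degree at most $2N-1$, then $p(c)/c$ is a polynomial of degree less than $N$ in $c^2$. Lagrange interpolation at zero gives $\sum_j\omega_jp(c_j)=p'(0)$.

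With $a_l=(2l-1)\pi$, the partial fraction expansion of $\tanh$ reads
$$2\tanh(x/2)=\sum_{l\ge1}\frac{8x}{x^2+a_l^2},\qquad\sum_{l\ge1}\frac8{a_l^2}=1.\tag{4}$$
The Taylor remainder of the $l$-th term after degree $2N-1$ is $8x(-x^2/a_l^2)^N/(x^2+a_l^2)$. For real $x$, the total remainder is therefore at most $|x|^{2N+1}\pi^{-2N}$ in absolute value. Since $\mathbb EZ=\sum_j2\omega_j\tanh(c_j\Delta/2)$, we obtain
$$|Z|=2\Lambda,\qquad|\mathbb EZ-\Delta|\le\Lambda\,\pi^{-2N}\max_j(c_jS)^{2N+1}.\tag{5}$$

Now take $c_j=(2j-1)/(2NS)$, and put $m=2j-1$. Then
$$c_j|\omega_j|=\prod_{i\le N,\ i\ne j}\Big|1-\frac{m^2}{(2i-1)^2}\Big|^{-1}.$$
Including the factors with $i>N$ only increases this product. Since $\cos(\pi x/2)=\prod_{i\ge1}(1-x^2/(2i-1)^2)$,
$$c_j|\omega_j|\le\lim_{x\to m}\Big|\frac{1-x^2/m^2}{\cos(\pi x/2)}\Big|=\frac4{\pi m}.$$
Thus $\Lambda\le\frac{8NS}\pi\sum_{j\ge1}(2j-1)^{-2}=\pi NS$. As $c_jS\le1$, (5) gives $|Z|\le7NS$ and a bias of at most $\pi NS\,9^{-N}\le S2^{-N}$. ∎

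**Proof of Lemma 3.** For $r\le2$, the claims follow from Lemma 2. Let $r\ge3$.

*The identity.* Let $F(x)$ be the sum in (3), and write $p=\mu(x)$ and $q=1-p$. Since $p'=pq$,
$$F'(x)=pq\sum_{j=1}^{n-1}(p^{j-1}+q^{j-1})=1-p^n-q^n=1-u(x).$$
Together with $F(0)=0$, this proves (3). From now on $x=\rho\Delta$, so $|x|\le\gamma\le1$.

*Length.* Heads uses at most $n-1$ questions and tails at most $n+1=r$. In either branch, question $j+1$ is asked only if the first $j$ answers agree. This has probability at most $\mu(1)^{j-1}\le(3/4)^{j-1}$. The expected length is therefore at most $1+\sum_{j\ge1}(3/4)^{j-1}=5$.

*Bias.* On heads, $\mathbb E[y_1\mathbf 1\{\ell\ge j\}]=p^j-q^j$ for $j\le n-1$. On tails, the $n$ answers agree with probability $\bar u=\mathbb E_s\,u(sx)\le1$, and $Z$ is generated independently. Hence
$$\mathbb EX=F(x)/\rho+\bar u\,\mathbb EZ.$$
Dividing (3) by $\rho$ and subtracting gives
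$$|\mathbb EX-\Delta|\le|\mathbb EZ-\Delta|+S\Big|\bar u-\int_0^1u(sx)\,ds\Big|.$$

For complex $\zeta$ with $|\operatorname{Im}\zeta|\le\pi/2$, we have $\operatorname{Re}e^{-\zeta}\ge0$ and so $|\mu(\zeta)|\le1$. Thus $s\mapsto u(sx)$ is analytic and bounded by $2$ on the disc $|s-\frac12|\le\frac32$. By Cauchy's estimate, its Taylor polynomial of degree $2N-1$ at $\frac12$ has error at most $\sum_{i\ge2N}2\cdot3^{-i}=3\cdot9^{-N}$ on $[0,1]$.

The Gauss–Legendre rule has positive weights summing to one and is exact up to degree $2N-1$ [15]. Its error is therefore at most $6\cdot9^{-N}\le2\cdot2^{-N}$. Lemma 2 completes the bias bound.

*Second moment.* On heads, the harmonic sum is at most $\ell$, and
$$\mathbb E\ell^2\le\sum_{j\ge1}(2j-1)(3/4)^{j-1}=28.$$
On tails, $\mu(\gamma)\le e^{\gamma/2}/2$ gives $\bar u\le2\mu(\gamma)^n\le4\cdot2^{-r}e^{\gamma r/2}$. Therefore
$$\mathbb EX^2\le\frac{56}{\rho^2}+2\bar u\,(7NS)^2\le\frac{56S^2}{\gamma^2}+392\,N^2S^2\,2^{-r}e^{\gamma r/2}.$$
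Taking square roots finishes the proof. ∎

**Proof of Theorem 1.** Insert Lemma 3 into Lemma 1. Since $2^{-N}\le1/B$, the bias contributes at most $3\sqrt d\,ST/B\le3SdT/(\gamma\sqrt B)$. ∎

## B Proofs for the Lower Bound

The first lemma reproduces the value of an analytic function at a distant point $V$ from its values in $(0,S]$.

**Lemma 4.** *Let $V>S$, let $N\ge1$ be an integer, and put $\Delta_j=jS/N$. There are real numbers $\alpha_1,\dots,\alpha_N$ with $\sum_j|\alpha_j|\le6^N$ such that every $f$ analytic in a neighborhood of the disc $\Omega=\{\Delta\in\mathbb C:|\Delta-V|\le V\}$ satisfies*
$$\Big|f(V)-\sum_j\alpha_jf(\Delta_j)\Big|\le e^{-NS/(2V)}\max_\Omega|f|.$$

*Proof.* Put $\zeta_j=1-\Delta_j/V\in(0,1)$ and
$$H(\zeta)=\prod_{j=1}^N\frac{\zeta_j-\zeta}{1-\zeta_j\zeta},\qquad\alpha_j=-\frac{H(0)}{\zeta_jH'(\zeta_j)}.$$
By the residue theorem,
$$\frac1{2\pi i}\oint_{|\zeta|=1}f(V(1-\zeta))\frac{H(0)}{\zeta H(\zeta)}\,d\zeta=f(V)-\sum_j\alpha_jf(\Delta_j).$$
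On the unit circle $|H|=1$, and $H(0)=\prod_j\zeta_j\le e^{-NS/(2V)}$. This proves the error bound.

For the weights, use $H(0)\le\zeta_j$ and $1-\zeta_i\zeta_j\le(\Delta_i+\Delta_j)/V$:
$$|\alpha_j|=\frac{H(0)(1-\zeta_j^2)}{\zeta_j}\prod_{i\ne j}\frac{1-\zeta_i\zeta_j}{|\zeta_i-\zeta_j|}\le\prod_{i\ne j}\frac{i+j}{|i-j|}=\frac12\binom{N+j}j\binom Nj.$$
Summing gives $\sum_j|\alpha_j|\le\sum_j2^{N+j}\binom Nj\le6^N$. ∎

An *$n$-protocol* is a family of functions $(Q_y)_{y\in\{\pm1\}^n}$ with $\sum_yQ_y\equiv1$, each of the form $Q_y(\Delta)=\prod_{i=1}^n\mu(c_{y,i}\Delta)$ with real $c_{y,i}$. The transcript probabilities of $n$ adaptively chosen comparisons have this form when $\theta=\Delta e$ for a fixed vector $e$. We write $\|\eta\|$ for the total mass of $|\eta|$.

**Lemma 5.** *For all integers $n,N\ge1$, there is a finitely supported signed measure $\eta$ on $(0,S]$ such that*

1. $\int\tanh(\Delta/2)\,d\eta=0$;
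2. $\|\eta\|\le2\cdot6^N$;
3. $\int\Delta\,d\eta\ge NS/(2400n)$;
4. $\sum_y|\int Q_y\,d\eta|\le7$ *for every $n$-protocol.*

*Proof.* Put $V=NS/(6n)$.

*Case $V<20S$.* Let $\tau=\tanh(S/4)\ge0.24$, and take
$$\eta_0=\delta_S-\frac2{1+\tau^2}\,\delta_{S/2}.\tag{6}$$
The doubling formula for $\tanh$ gives property 1. The bound $\|\eta_0\|\le3$ gives properties 2 and 4. Also,
$$\int\Delta\,d\eta_0=\frac{S\tau^2}{1+\tau^2}\ge\frac S{20}\ge\frac V{400},$$
which is property 3.

*Case $V\ge20S$.* We first show that
$$|\mu(\pm\zeta)|\le2|\zeta|/\operatorname{Re}\zeta\qquad\text{whenever }\operatorname{Re}\zeta>0.\tag{7}$$
If $|\operatorname{Im}\zeta|\le\pi/2$, the left side is at most $1$. Otherwise $|\zeta|>1$, and
$$|\mu(-\zeta)|\le|\mu(\zeta)|\le\frac1{1-e^{-\operatorname{Re}\zeta}}\le1+\frac1{\operatorname{Re}\zeta}\le\frac{2|\zeta|}{\operatorname{Re}\zeta}.$$

Every $\Delta\in\Omega$ satisfies $|\Delta|^2\le2V\operatorname{Re}\Delta$. By (7), $|(\Delta/V)\mu(c\Delta)|\le4$ on $\Omega$ for every real $c$. The poles of $\mu(c\Delta)$ are nonzero and imaginary, so they lie outside $\Omega$.

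With the weights of Lemma 4, define
$$\eta_1=\sum_j\alpha_j(\Delta_j/V)^n\,\delta_{\Delta_j}.$$
Then $\|\eta_1\|\le6^N$, and the error factor in Lemma 4 is $e^{-3n}$. Applying that lemma to $(\Delta/V)^nQ_y(\Delta)$ and to $(\Delta/V)^{n+1}$ gives
$$\Big|\int Q_y\,d\eta_1-Q_y(V)\Big|\le4^ne^{-3n},\qquad\Big|\frac1V\int\Delta\,d\eta_1-1\Big|\le2^{n+1}e^{-3n}\le\frac15.$$
Summing the first inequality over $y$ gives $\sum_y|\int Q_y\,d\eta_1|\le1+8^ne^{-3n}\le2$.

Let $\kappa=\int\tanh(\Delta/2)\,d\eta_1$. The last bound, applied to the protocol $Q_y=\mu(y_1\Delta)\mu(0)^{n-1}$, shows that $|\kappa|\le2$. Set
$$\eta=\eta_1-\frac\kappa{\tanh(S/2)}\,\delta_S.$$
Property 1 holds by construction. The correction has absolute mass at most $2/\tanh(1/2)<5$, which gives properties 2 and 4. Finally, $\int\Delta\,d\eta\ge4V/5-5S\ge V/2$, which gives property 3. ∎

**From signed measures to preferences.** Given $\eta$ and $0<\lambda\le1/(2\|\eta\|)$, define a random variable $\xi\in[-S,S]$ as follows. For each atom $\alpha\delta_\Delta$ of $\eta$, put probability $\lambda|\alpha|$ at $\mathrm{sign}(\alpha)\Delta$. Put the remaining probability at zero. Then $\Pr(\xi=0)\ge1/2$, and for every function $f$,
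$$\mathbb Ef(\xi)-\mathbb Ef(-\xi)=\lambda\int\big(f(\Delta)-f(-\Delta)\big)\,d\eta.\tag{8}$$
In particular, $\mathbb Ef(\xi)=\lambda\int f\,d\eta$ when $f$ is odd.

The next lemma is Assouad's argument [14] in our setting.

**Lemma 6.** *Let $\xi\in[-S,S]$ be any random variable with $\mathbb E\xi>0$ and $\mathbb E\tanh(\xi/2)=0$. For $v\in\{\pm1\}^d$, let $P_v$ be the law of $v_J\,\xi\,e_J$, where $J$ is uniform on $\{1,\dots,d\}$ and independent of $\xi$. Let the pool be $\{0,1\}^d$ in every round.*

*Suppose that whenever $v,v'$ differ in one coordinate, the answers in a conversation round, including its arm duel, have KL divergence at most $1/(2B)$ between $P_v$ and $P_{v'}$, conditionally on the past and the agent's random seed. Then some $P_v$ gives $\mathbb ER(T)\ge T\,\mathbb E\xi/4$.*

*Proof.* Each $P_v$ satisfies the utility bound and has mean $v\,\mathbb E\xi/d$. An arm duel has $z\in\{0,\pm1\}^d$. In a round without conversation, its answer has conditional mean
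$$\frac1d\sum_jz_jv_j\,\mathbb E\tanh(\xi/2)=0,$$
so such rounds contribute no divergence.

By the chain rule, the complete histories under neighboring $v,v'$ have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $v$, each coordinate of each played arm therefore differs from that of the optimal arm with probability at least $1/4$. Each wrong coordinate loses $\mathbb E\xi/d$ in utility. Summing over coordinates and rounds proves the claim. ∎

**Proof of Theorem 2.** It suffices to prove each of the two terms separately.

*The logarithmic term.* Pad each conversation to exactly $r$ questions, so that a conversation round has $n=r+1$ answers. Take $\eta$ from Lemma 5, and construct $\xi$, with
$$N=\Big\lceil\frac{\log_6B}6\Big\rceil,\qquad\lambda=\frac d{28\sqrt{2^nB}}.$$
We have $d/\sqrt B\le B^{-1/6}$ and $\|\eta\|\le12B^{1/6}$. Hence $\lambda\le1/(2\|\eta\|)$, as required.

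Fix the past and the random seed, and let $p_v(y)$ be the probability of the round's transcript $y$. Suppose $v,v'$ differ only in coordinate $j$. Only the event $J=j$ contributes to $p_v-p_{v'}$. The transcript probabilities at $\theta=\Delta e_j$ form an $n$-protocol, and so do those at $\theta=-\Delta e_j$. By (8) and property 4,
$$\sum_y|p_v(y)-p_{v'}(y)|\le14\lambda/d.$$
When $\xi=0$, all answers are fair coins, so $p_{v'}(y)\ge2^{-n-1}$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(p_v\|p_{v'})\le2^{n+1}(14\lambda/d)^2=\frac1{2B}.$$
Lemma 6, with properties 1 and 3, now gives a law with
$$\mathbb ER(T)\ge\frac{T\lambda}4\cdot\frac{NS}{2400n}.$$
This is at least a universal constant times $SdT\log B/(r2^{r/2}\sqrt B)$.

*The $\sqrt d$ term.* Construct $\xi_0$ from the measure (6) with $\lambda=1/6$, so that $\mathbb E\xi_0\ge S/120$. Let $\xi$ be $\xi_0$ times an independent sign with mean $\varepsilon=\sqrt{d/(8B)}\le1/2$. Then $\mathbb E\tanh(\xi/2)=0$ and $\mathbb E\xi\ge\varepsilon S/120$.

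By data processing, the divergence in a conversation round is at most
$$\mathrm{KL}(P_v\|P_{v'})\le\frac\varepsilon d\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{4\varepsilon^2}d=\frac1{2B}.$$
Lemma 6 gives $\mathbb ER(T)\ge\varepsilon ST/480$. ∎

**Proof of Corollary 1.** For part 1, take $r=\gamma=1$ in Theorems 1 and 2, and use $2<bT\le B\le2bT$.

For part 2, taking $\gamma=1/r$ gives
$$1+\frac{2^{-r/2}\log T}r\ \lesssim\ \frac{R_r^*(T)}{\sqrt T}\ \lesssim\ r+2^{-r/2}\log T,$$
with constants depending only on $d,S,b$. This proves the first claim. For the second, fix $\gamma\in(0,1]$ so small that $(1+\varepsilon/2)(1-\gamma/(2\ln2))\ge1$. Then $2^{-r/2}e^{\gamma r/4}\le1/\log T$, and Theorem 1 gives $O(\sqrt T)$. ∎

## C Proofs for Few Key-Terms

**Lemma 7.** *For each $M$ and $S$ there is a constant $C$ with the following property. For all $u_0,\dots,u_M\in[0,1]$, not necessarily distinct, there is a finitely supported signed measure $\eta$ on $(0,S]$ with $\|\eta\|\le C$, with $\int\Delta\,d\eta=\prod_{i=0}^Mu_i$, and with*
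$$\Big|\int2\tanh(c\Delta/2)\,d\eta\Big|\le Cc\prod_{i=0}^M|u_i-c^2|\qquad\text{for all }c\in[0,1].$$

*Proof.* Define $\phi_\Delta(u)=\sum_l8\Delta/(u\Delta^2+a_l^2)$. By (4), $\phi_\Delta(0)=\Delta$ and $c\,\phi_\Delta(c^2)=2\tanh(c\Delta/2)$. Put $u_{M+1}=0$. For $0\le j\le M+1$, the divided differences in $u$ are
$$\psi_j(\Delta):=\phi_\Delta[u_0,\dots,u_j]=\sum_{l\ge1}\frac{8\Delta(-\Delta^2)^j}{\prod_{i=0}^j(u_i\Delta^2+a_l^2)}.\tag{9}$$

The function $\psi_j$ vanishes at zero to order exactly $2j+1$. So $\psi_0,\dots,\psi_{M+1}$ are linearly independent on $(0,S]$, and their evaluation matrix at some $M+2$ points is invertible. By continuity of (9), the same points give a uniformly bounded inverse in a neighborhood of $(u_0,\dots,u_M)$.

By compactness of $[0,1]^{M+1}$, we can therefore choose $\eta$, with norm bounded in terms of $M$ and $S$ only, such that
$$\int\psi_j\,d\eta=0\quad(j\le M),\qquad\int\psi_{M+1}\,d\eta=(-1)^{M+1}.$$
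Integrating Newton's interpolation formula against $\eta$ gives
$$\int\phi_\Delta(u)\,d\eta=\prod_{i=0}^M(u-u_i)\int\phi_\Delta[u_0,\dots,u_M,u]\,d\eta.$$
At $u=0$, this is the stated formula for $\int\Delta\,d\eta$. For $u\in[0,1]$, the last integral is uniformly bounded, by (9) with $u$ as the final node. Taking $u=c^2$ proves the inequality. ∎

**Proof of Theorem 3.** Put $h=T^{-1/(4M+2)}$.

*Upper bound.* Place key-terms at $h2^{i-K}$ for $i=1,\dots,K$. Their $M$ positive differences are distinct. Use these differences as the levels of the one-question probe, with $N=M$ and weights (2). Then $\Lambda=O(1/h)$, and (5) gives bias $O(h^{2M})$. By Lemma 1, the regret is
$$O(\sqrt T/h+Th^{2M})=O\big(T^{\frac12+\frac1{4M+2}}\big).$$

*Lower bound.* Let $c_1,\dots,c_M\in[0,1]$ be the absolute differences between the agent's key-terms. Apply Lemma 7 with $u_0=1$ and $u_i=\max\{c_i,h\}^2$. Write $m=\int\Delta\,d\eta\ge h^{2M}$. Construct $\xi$ as in Appendix B, with
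$$\lambda=\frac{h^{2M}}{2Cm}\le\frac1{2\|\eta\|}.$$
Then $\mathbb E\xi=h^{2M}/(2C)$.

Let $f(c)=\mathbb E\tanh(c\xi/2)$. By Lemma 7, $f(1)=0$, and $f(c_i)=0$ whenever $c_i\ge h$. If $c_i<h$, then $0\le u_j-c_i^2\le u_j$ for all $j$, so
$$|f(c_i)|\le\frac{\lambda Chm}2=\frac{h^{2M+1}}4=\frac1{4\sqrt T}.$$

In each round, the agent asks a question with difference $c\in\{0,\pm c_1,\dots,\pm c_M\}$. It then plays a duel with difference $c'\in\{0,\pm1\}$, which may depend on the first answer. Under $\theta=\pm\xi$, the transcript has probability
$$p_\pm(y_1,y_2)=\tfrac14\,\mathbb E\big[(1\pm y_1\tanh(c\xi/2))(1\pm y_2\tanh(c'\xi/2))\big].$$
The product terms cancel in the difference, and $f(c')=0$. Hence $p_+-p_-=y_1f(c)/2$. Since $\Pr(\xi=0)\ge1/2$, we have $p_-\ge1/8$, and so
$$\mathrm{KL}(p_+\|p_-)\le8f(c)^2\le\frac1{2T}.$$
Lemma 6, with $d=1$ and $B=T$, gives regret at least $Th^{2M}/(8C)$. This is the claimed order.

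*Fixed key-terms.* If the key-terms do not depend on $T$, repeat the lower-bound argument with $h$ equal to the smallest positive $c_i$, or $h=1$ if there is none. Now $f(c_i)=0$ for every $i$, so the divergence is zero. The bound $Th^{2M}/(8C)$ is then linear in $T$. The trivial bound $R(T)\le ST$ matches it. ∎
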